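# The Exact Trade-off Between Ex-Ante and Ex-Post Guarantees in Fair Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization asks for a seed set that maximizes a weighted sum of concave functions of the group utilities. A random seed set can be judged *ex ante*, by the fairness of its expected utilities, or *ex post*, by its expected fairness. The recent algorithm FIM-SPACE is a $(1-1/e)$-approximation ex ante, and its authors ask whether the same holds ex post.

We show that it does not, for any smooth nonlinear fairness function vanishing at zero. We then determine how far any algorithm can go. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for every efficiently computable, Hölder-continuous fairness function vanishing at zero, we characterize the pairs $(a,b)$ for which a polynomial-time lottery can be $a$-approximate ex ante and $b$-approximate ex post, up to arbitrarily small errors.

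For $u^\alpha$ and $\log_2(1+u^\alpha)$ with $0<\alpha<1$, these are the pairs with $a\le(1-1/e)^\alpha$ and $b\le 1-\exp(a^{1/\alpha}-1)$. In the worst case over fairness functions, the best ex-post ratio compatible with $1-1/e$ ex ante is exactly $1-e^{-1/e}\approx0.308$.

## 1 Introduction

In the *Influence Maximization* problem (Kempe et al., 2003), one chooses $B$ seeds in a network so that a random cascade started from them reaches many nodes. Such a choice may neglect entire communities. *Fair Influence Maximization* counters this by applying a concave function $\phi$ to the expected fraction of each group that is reached. Rahmattalabi et al. (2021) did so for isoelastic functions, and the Concave Fairness Framework of Wang et al. (2024b) allows general ones. The objective remains monotone and submodular, so the greedy algorithm approximates it within $1-1/e-\varepsilon$.

Anonymous (2026) recently introduced a continuous relaxation of this problem, together with a fast algorithm for it, FIM-SPACE. After rounding, FIM-SPACE gives a lottery over seed sets whose *ex-ante* value, the fairness of the expected utilities, is within $1-1/e$ of the fractional optimum. That optimum can be much larger than the value of any single seed set, so greedy offers no such guarantee. A campaign that is run once, however, uses a single seed set. Anonymous (2026, Section 5) leave open whether the *ex-post* value, the expected fairness of the set actually drawn, is also within $1-1/e$ of optimal.

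This raises two questions. Does FIM-SPACE have this property? If not, how much can any efficient algorithm guarantee ex post while keeping the ex-ante guarantee?

**Our Results.** We consider fairness functions with $\phi(0)=0$ and $\phi(1)=1$ that satisfy the mild regularity conditions of Section 2. Write $\eta=1-1/e$ and $\kappa=\phi'(0)$.

The first question has a negative answer for every smooth nonlinear $\phi$. The ex-post ratio of FIM-SPACE is strictly below $\eta$, and it is at most $1/\kappa$ when $\kappa\ge2$ (Theorem 1). For the exponential function used in its experiments, the ratio is at most $0.1$.

Our main result answers the second question. For every $\phi$, a condition on monotone functions of one variable determines which pairs of ex-ante and ex-post ratios are attainable in polynomial time (Theorem 2). A new algorithm, FIM-SPLIT, attains every pair satisfying the condition. No other pair is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the impossibility claims in the next paragraph rest on the same assumption.

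We solve the condition in closed form for the power and logarithmic families (Theorem 3). We also show that every $\phi$ admits ratio $\eta$ ex ante together with $1-e^{-1/e}$ ex post. No larger constant works for all $\phi$, or even for all smooth $\phi$. Finally, both ratios can equal $\eta$ if $\phi'(0)\le\sqrt e\,\phi'(1)$, and they cannot if $e<\kappa<\infty$ (Theorem 4). Our algorithm competes ex ante with the best lottery. The impossibility results of Theorems 3 and 4 hold even against the smaller fractional benchmark of FIM-SPACE.

**Our Technical Contribution.** Asking for ex-ante and ex-post guarantees together is a familiar goal in fair division (Aziz et al., 2024). In influence maximization, Becker et al. (2021) obtain ratio $\eta$ ex ante for the maximin objective and evaluate ex-post values experimentally. Dütting et al. (2026) give separate ex-ante and ex-post guarantees for fair prophet inequalities. Barman et al. (2021) find the optimal ratio for a different, single-objective family of concave coverage problems. We know of no earlier result determining the joint trade-off studied here.

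The natural way to serve two objectives is to divide the budget between them, as in the two-stage greedy algorithm of Wang et al. (2024a). With shares $s$ and $1-s$, the usual analysis gives ratios $1-e^{-s}$ and $1-e^{s-1}$. The second is zero when the first is $\eta$.

FIM-SPLIT also divides the budget, but its analysis uses a link between our two objectives. The first stage obtains less than an $s$ fraction of the ex-ante optimum only when its seeds overlap. Overlaps occur at nodes that are reached with substantial probability, and such nodes also contribute ex post. We make this exact by showing that the worst case arises when the reached parts of each group are nested. We then realize any such nested structure in a hard instance.

We use several standard tools: the linear relaxation of coverage (Ageev & Sviridenko, 2004), the greedy analysis of Nemhauser et al. (1978), the approachability argument of Blackwell (1956), and the hardness theorem of Feige (1998) in the form given by Ezra et al. (2024).

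**Roadmap.** Section 2 defines the two objectives and states the counterexample for FIM-SPACE. Section 3 presents FIM-SPLIT and the characterization. Section 4 evaluates the characterization for concrete fairness functions. Full proofs are in the appendices.

## 2 Preliminary Definitions

An instance consists of an Independent Cascade network on a set $V$ of $n$ nodes, a partition $\mathcal C$ of $V$ into $r$ groups, and a budget $1\le B\le n$. The *utility* $u_C(S)$ is the expected fraction of $C$ reached from $S$. A *reverse reachable (RR) set* of $C$ consists of the nodes that reach a uniformly random member of $C$ in a random live graph. Thus $u_C(S)$ is the probability that $S$ meets an RR set of $C$.

Throughout, a *fairness function* is a fixed nondecreasing concave $\phi\colon[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. We assume that $\phi$ can be evaluated to any precision in polynomial time, and that $\phi(u)=O(u^c)$ for some $c>0$. Up to scaling, this includes all three functions tested by Anonymous (2026). Concavity gives
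$$\phi(u)\ge u,\qquad \phi(tu)\ge t\phi(u),\qquad |\phi(u)-\phi(u')|\le\phi(|u-u'|)$$
for $t,u,u'\in[0,1]$. The *steepness* $\kappa=\phi'(0)\in[1,\infty]$ equals $1$ only for linear $\phi$.

The fair objective is $f(S)=\sum_C|C|\,\phi(u_C(S))$, and $S^*$ denotes a maximizer among sets of at most $B$ seeds. A *lottery* $\pi$ is a distribution over such sets. Its ex-ante and ex-post values are
$$A(\pi)=\sum_{C}|C|\,\phi\big(\mathbb E_{S\sim\pi}[u_C(S)]\big),\qquad P(\pi)=\mathbb E_{S\sim\pi}[f(S)].$$
Their maxima are denoted by $A^*$ and $P^*=f(S^*)$.

For $\mathbf x\in[0,1]^V$ with $\sum_i\mathbf x[i]\le B$, let $\upsilon_C(\mathbf x)$ be the expected utility of $C$ when each node $i$ is seeded independently with probability $\mathbf x[i]$. FIM-SPACE optimizes $\Phi(\mathbf x)=\sum_C|C|\,\phi(\upsilon_C(\mathbf x))$, whose maximum we denote by $\Phi^*$. Randomized pipage rounding does not decrease expected utilities (Anonymous, 2026, proof of Lemma 10), so $1\le P^*\le\Phi^*\le A^*$.

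A pair $(a,b)\in[0,1]^2$ is *attainable* if, for every fixed $\varepsilon>0$, some randomized polynomial-time algorithm outputs on every instance a seed set whose distribution $\pi$ satisfies
$$A(\pi)\ge(a-\varepsilon)A^*\quad\text{and}\quad P(\pi)\ge(b-\varepsilon)P^*.$$
The pair is *weakly attainable* if this holds with $\Phi^*$ in place of $A^*$.

Since $u\le\phi(u)\le\kappa u$, every lottery has $P(\pi)\ge A(\pi)/\kappa$. Hence FIM-SPACE has ex-post ratio at least $\eta/\kappa$, up to its additive error. This has the right order in $\kappa$.

**Theorem 1.** *Let $\phi$ be nonlinear and twice continuously differentiable on $[0,1]$. Set*
$$\varrho=\begin{cases}1-e^{\kappa-2}/\kappa&\text{if }\kappa\le2,\\ 1/\kappa&\text{if }\kappa\ge2.\end{cases}$$
*Then $\varrho<\eta$. For every $\varepsilon>0$ there is an instance on which FIM-SPACE, run with momentum $1/t$, a fixed batch size and any sufficiently large number of iterations, and followed by randomized pipage rounding, has $\mathbb E[f(S)]\le(\varrho+\varepsilon)P^*$.*

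The instance, given in Appendix A, first leads the algorithm to overlapping seeds, and then to seeds that are attractive only ex ante.

## 3 FIM-SPLIT

We begin with an idealized description of one group, viewed as the interval $[0,1]$. A *profile* is a pair $(\theta,y)$, where $\theta\in[0,1]$ and $y\colon[0,1]\to[0,1]$ is nonincreasing. Informally, the best seed set reaches $[0,\theta)$, and the best lottery reaches the point $z$ with probability $y(z)$. Write $o(z)=\mathbb 1_{z<\theta}$ and $v=\int_0^1y$. For a budget share $s\in[0,1]$, let $w_s=1-e^{s-1}$ and
$$q_s=1-e^{-sy-(1-s)o}=(1-w_s)(1-e^{-sy})+w_s\max\{o,\,1-e^{-sy}\}.\tag{1}$$
One should read $q_s(z)$ as the probability of reaching $z$ when a share $s$ of the budget imitates the lottery and the rest imitates the set.

A *population* is a finite list of profiles with weights $\omega_j>0$. We associate with it the quantities
$$\mathsf A(s)=\sum_j\omega_j\,\phi\Big(\int_0^1q_{j,s}\Big),\qquad \mathsf P(s)=\sum_j\omega_j\int_0^1q_{j,s}\,\phi',$$
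$$\bar{\mathsf A}=\sum_j\omega_j\phi(v_j),\qquad \bar{\mathsf P}=\sum_j\omega_j\phi(\theta_j).$$
A pair $(a,b)\in[0,1]^2$ is *admissible* if every population has a share $s\in[0,1]$ with
$$\mathsf A(s)\ge a\bar{\mathsf A}\quad\text{and}\quad\mathsf P(s)\ge b\bar{\mathsf P}.\tag{2}$$
A population is *simple* if, for some integers $M$ and $m$, each $\theta_j$ is a multiple of $1/M$ and each $y_j$ has the form $\frac1m\mathbb 1_{[0,i_j/M)}$ with $i_j$ an integer.

We now describe the algorithm. Given $\varepsilon\in(0,1)$, let $\delta=\varepsilon/(8n)$. Choose $h$ with $\phi(h)\le\delta/2$, where $1/h$ is an integer polynomial in $1/\delta$. Round the values of $\phi$ on the grid $\{0,h,\dots,1\}$ down to nonnegative rationals within $\delta/2$, and let $\hat\phi$ be their least nondecreasing concave majorant. Then $\hat\phi$ is piecewise linear, $\hat\phi(0)=0$, and $\phi-\delta\le\hat\phi\le\phi$.

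The algorithm samples RR sets, and we write $\hat u_C(S)$ for the fraction of the samples of $C$ that meet $S$. The *payoff vector* $\mathbf p(S)\in[0,1]^{r+1}$ has coordinates
$$\mathbf p(S)[0]=\frac1n\sum_C|C|\,\hat\phi(\hat u_C(S)),\qquad \mathbf p(S)[C]=\hat u_C(S).$$
Each coordinate is monotone and submodular in $S$. We set $\hat A(\mathbf p)=\sum_C|C|\,\hat\phi(\mathbf p[C])$ and $\mathbf x(R)=\sum_{i\in R}\mathbf x[i]$.

The algorithm first solves a linear relaxation of the ex-ante problem (line 2). It then guesses the share $s$ and an ex-post target $\beta$ (line 3). Each candidate set is drawn partly from the fractional solution and completed greedily (lines 7–8). The greedy objective points from the current average payoff toward the target region (line 6).

**Algorithm 1: FIM-SPLIT**

**Require:** an instance, a rational ex-ante ratio $a\in[0,1]$, and an accuracy $\varepsilon$.

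1. Sample $N=\lceil h^{-2}\ln(2^{n+1}r/h)\rceil$ RR sets for each group.
2. Find $\bar{\mathbf x}\ge0$ with $\sum_i\bar{\mathbf x}[i]=B$ maximizing $\sum_C|C|\,\hat\phi\big(\frac1N\sum_{R\text{ of }C}\min\{1,\bar{\mathbf x}(R)\}\big)$. Let $L$ be the maximum.
3. **for** each $s,\beta\in\{0,h,\dots,1\}$ **do**
4. &emsp;Set $\mathcal K=\{\mathbf p\in[0,1]^{r+1}:\mathbf p[0]\ge\beta,\ \hat A(\mathbf p)\ge aL-2n\delta\}$ and $\bar{\mathbf p}_0=\mathbf 0$.
5. &emsp;**for** $t=1$ **to** $T=(r+1)/h^3$ **do**
6. &emsp;&emsp;Let $\mathbf k_t$ be the Euclidean projection of $\bar{\mathbf p}_{t-1}$ onto $\mathcal K$, and set $\boldsymbol\mu_t=\mathbf k_t-\bar{\mathbf p}_{t-1}$.
7. &emsp;&emsp;Draw $K\sim\mathrm{Bin}(B,s)$, and form a set $X$ from $K$ independent draws from $\bar{\mathbf x}/B$.
8. &emsp;&emsp;Extend $X$ to $S_t$ by $B-K$ greedy steps for $\langle\boldsymbol\mu_t,\mathbf p(\cdot)\rangle$.
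9. &emsp;&emsp;Set $\bar{\mathbf p}_t=\frac1t\sum_{i\le t}\mathbf p(S_i)$.
10. Among the runs with $\hat A(\bar{\mathbf p}_T)\ge aL-3n\delta$, select one with the largest $\bar{\mathbf p}_T[0]$.
11. **return** a uniformly random set $S_t$ of that run, or $\emptyset$ if no run qualifies.

**Theorem 2.** *Let $\phi$ be a fairness function and $(a,b)\in[0,1]^2$.*

*(i) If $(a,b)$ is admissible, then it is attainable. For rational $a$, FIM-SPLIT achieves $A(\pi)\ge aA^*-\varepsilon$ and $P(\pi)\ge bP^*-\varepsilon$ in time polynomial in the instance size and $1/\varepsilon$.*

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $(a,b)$ is not admissible, then it is not attainable, even when all edges have probability one. If some simple population violates (2) for all $s$, then $(a,b)$ is not even weakly attainable.*

For part (i), we compare lines 7–8 with a random set that does not depend on the greedy objective (Lemma 1). We bound both values of that set using one profile per group (Lemma 2), and show that the inner loop approaches both bounds at once (Lemma 3). Part (ii) builds a violating population into the product of two copies of a hard coverage instance. The proofs are in Appendices B.1 and B.2.

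## 4 Evaluation of the Trade-off

Theorem 2 removes networks and algorithms from the question. We now solve the remaining analytic problem in several cases. For $\alpha\in(0,1]$, define
$$\mathcal R_\alpha=\big\{(a,b)\in[0,1]^2:\ a\le\eta^\alpha,\ \ b\le1-\exp(a^{1/\alpha}-1)\big\}.$$

**Theorem 3.** *In parts (ii) and (iii), assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) If $\phi(tu)\ge t^\alpha\phi(u)$ for all $t,u\in[0,1]$, then every pair in $\mathcal R_\alpha$ is attainable. In particular, every pair in $\mathcal R_1$ is attainable for every fairness function.*

*(ii) Let $\phi(u)=u^\alpha$ or $\phi(u)=\log_2(1+u^\alpha)$, with rational $\alpha\in(0,1)$. Then the attainable pairs and the weakly attainable pairs both form exactly $\mathcal R_\alpha$.*

*(iii) If $\kappa<\infty$, every weakly attainable pair satisfies $a\le\eta$ and $b\le1-e^{a-1}+2/\sqrt\kappa$.*

The limit $\eta^\alpha$ on $a$ alone follows from standard coverage arguments. The contribution is the curve relating $a$ and $b$.

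The normalized exponential function $(1-e^{-\zeta u})/(1-e^{-\zeta})$ has steepness $\kappa=\zeta/(1-e^{-\zeta})$, which grows without bound with $\zeta$. Taking $a=\eta$ in parts (i) and (iii) gives the following.

**Corollary 1.** *The pair $(1-1/e,\ 1-e^{-1/e})$ is attainable for every fairness function. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $b>1-e^{-1/e}$ there is an exponential fairness function for which $(1-1/e,\ b)$ is not weakly attainable.*

For mildly concave functions there is no conflict between the two guarantees, although FIM-SPACE does not achieve both.

**Theorem 4.** *If $\phi'(0)\le\sqrt e\,\phi'(1)$, then $(\eta,\eta)$ is attainable. If $e<\kappa<\infty$, then $(\eta,\eta)$ is not weakly attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Theorems 3 and 4 are proved in Appendices B.3 and B.4. Table 1 lists some values. Its first three rows are the functions tested by Anonymous (2026).

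Table 1: Ex-post ratios compatible with ex-ante ratio $1-1/e$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A dash marks a function with unbounded derivative, which the guarantee of FIM-SPACE does not cover.

| $\phi$, up to scaling | Best in polynomial time | FIM-SPACE |
|---|---|---|
| $u^{0.1}$ | $0.628\ldots$ | – |
| $\log_2(1+\sqrt u)$ | $0.451\ldots$ | – |
| $1-e^{-10u}$ | between $0.307$ and $0.53$ | at most $0.1$ |
| $1-e^{-u/2}$ | $1-1/e=0.632\ldots$ | at most $0.621$ |
| infimum over smooth $\phi$ | $1-e^{-1/e}=0.307\ldots$ | $0$ |

## 5 Limitations and Future Directions

The running time of FIM-SPLIT is a large polynomial, and we have not implemented it. Reaching the same trade-off at the speed of FIM-SPACE is a natural next step.

Theorem 2 covers the exponential family, but we have not solved condition (2) for it in closed form. Theorem 4 shows that $(\eta,\eta)$ is attainable for $\zeta\le1/2$ and hard for $\zeta\ge5/2$, which leaves a gap. The characterization for general $\phi$ also uses the benchmark $A^*$, and we do not know whether weak attainability always coincides with attainability.

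Finally, we follow Anonymous (2026) in measuring the ex-post value in expectation. Requiring a bound for every set in the support of the lottery is a different problem.

## A On the Limits of FIM-SPACE

We prove Theorem 1. For $\kappa\le2$, the inequality $\varrho<\eta$ is equivalent to $e^{\kappa-1}>\kappa$, which holds because $\kappa>1$. For $\kappa\ge2$ it is immediate.

FIM-SPACE starts at $\mathbf x_0=\mathbf 0$. In each of $T$ steps, it adds $1/T$ to the $B$ coordinates where its gradient estimate $\mathbf v_t$ is largest. Lemma 9 of Anonymous (2026) states that, with momentum $1/t$ and a fixed batch size,
$$\mathbb E\|\mathbf v_t-\nabla\Phi(\mathbf x_t)\|^2\le Q/(t+1),\tag{3}$$
where $Q$ does not depend on $t$ or $T$. The only property of the rounding that we use is that it preserves marginals.

**The instance.** Let $\sigma=\max\{0,2-\kappa\}$ and fix a small $\delta>0$. We choose $B$ large, then $W$ large, and finally $T$ large. A group $C_0$ has $B^2W$ nodes and contains $B$ disjoint blocks of $W$ nodes. There are three kinds of source nodes, which together form one further group:

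- $B$ *specialists*. The $i$th has an edge of probability $1-1/B$ to each node of block $i$.
- $B$ *decoys*. Each has an edge of probability $1/B$ to every node of every block.
- $B^2$ *tickets*. Each has edges of probability one to all nodes of a private group of size $\lceil e^{-\sigma}W\rceil$.

Seeding the specialists gives $P^*\ge B^2W\phi((1-1/B)/B)=(1-o(1))\kappa BW$.

**The gradients.** Let $\mathbf x$ be feasible and supported on decoys and tickets. Put
$$\Gamma=\prod_{i\text{ decoy}}(1-\mathbf x[i]/B)\ge\tfrac14,\qquad c=\phi'(\upsilon_{C_0}(\mathbf x)).$$
Since $\upsilon_{C_0}(\mathbf x)\le1/B$, we have $1\le c\le\kappa$ for large $B$. Up to an additive error of at most $2\kappa$,
$$\frac{\partial\Phi}{\partial\mathbf x[i]}=\begin{cases}c\,\Gamma W(1-1/B)&\text{for a specialist},\\ c\,\Gamma W/(1-\mathbf x[i]/B)&\text{for a decoy},\\ e^{-\sigma}W\phi'(\mathbf x[i])&\text{for a ticket},\\ 0&\text{otherwise.}\end{cases}$$
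At least $B$ tickets have $\mathbf x[i]\le2/B$. If the decoys have total mass at least $(\sigma+\delta)B$, then $\Gamma\le e^{-\sigma-\delta}$. Also, $\phi'(2/B)>\kappa e^{-\delta}/(1-1/B)$ for large $B$. Hence, for large $W$, the following comparisons of partial derivatives hold with margin $3$:

(a) Every decoy exceeds every node that is neither a decoy nor a ticket.

(b) If the decoys have total mass at least $(\sigma+\delta)B$, then some $B$ tickets exceed every decoy.

By uniform continuity, there is $\gamma\in(0,1)$ such that (a) and (b) hold with margin $2$ at every feasible point with mass at most $\gamma$ outside the decoys and tickets.

**The trajectory.** Call step $t$ *bad* if $\|\mathbf v_t-\nabla\Phi(\mathbf x_t)\|\ge1$. By (3), the expected number of bad steps is at most $Q(1+\ln T)$. Each step adds mass $B/T$. So, with probability tending to one as $T\to\infty$, the bad steps add total mass at most $\gamma$.

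On this event, induction and (a) show that all other steps select only decoys and tickets. By (b), they select no decoy once the decoy mass has reached $(\sigma+\delta)B$. The final decoy mass $\mu B$ is therefore at most $(\sigma+\delta)B+2$.

**The ex-post value.** By subadditivity of $f$ and $\phi(u)\le\kappa u$, a set with $k_1$ decoys, $k_2$ tickets and $k_3$ other nodes has
$$f(S)\le\kappa BW\big(1-(1-1/B)^{k_1}\big)+k_2\lceil e^{-\sigma}W\rceil+k_3\kappa W+B^2+2B.$$
On the event above, rounding gives $\mathbb Ek_1=\mu B$, $\mathbb Ek_2\le(1-\mu)B$ and $\mathbb Ek_3\le1$. Jensen's inequality yields
$$\frac{\mathbb E[f(S)\mid\mathbf x_T]}{\kappa BW}\le1-e^{-\mu}+\frac{(1-\mu)e^{-\sigma}}{\kappa}+o(1).$$
The main term is $1$-Lipschitz in $\mu$, increases on $[0,\sigma]$, and equals $\varrho$ at $\mu=\sigma$. Outside the event we use $f(S)\le P^*$. Thus $\mathbb E[f(S)]\le(\varrho+\delta+o(1))P^*$. □

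## B Omitted Proofs

### B.1 Proof of Theorem 2(i)

Fix the RR samples and $\bar{\mathbf x}$. Let $X$ be distributed as in line 7. Define $Y_s$ to be $X\cup S^*$ with probability $w_s$ and $X$ otherwise, using an independent coin.

**Lemma 1.** *Let $g$ be monotone and submodular. If $S$ is produced by lines 7–8 with greedy objective $g$, then $\mathbb E[g(S)]\ge\mathbb E[g(Y_s)]$.*

*Proof.* Let $\Delta(X)=g(X\cup S^*)-g(X)\ge0$. Each greedy step closes at least a $1/B$ fraction of the remaining gap to $g(X\cup S^*)$. Hence, with the convention $0^0=1$,
$$g(S)\ge g(X)+c_K\Delta(X),\qquad\text{where } c_K=1-(1-1/B)^{B-K}.$$
The function $\Delta$ is nonincreasing under inclusion, so $\mathbb E[\Delta(X)\mid K]$ is nonincreasing in $K$. The same is true of $c_K$. Two nonincreasing functions of one random variable have nonnegative covariance, so $\mathbb E[c_K\Delta(X)]\ge\mathbb E[c_K]\,\mathbb E[\Delta(X)]$. Finally,
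$$\mathbb E[c_K]=1-\Big(1-\frac{1-s}B\Big)^B\ge w_s.\qquad\square$$

Associate with each group $C$ a profile of weight $|C|$. Set $\theta_C=\hat u_C(S^*)$. Let $y_C$ take the $N$ values $\min\{1,\bar{\mathbf x}(R)\}$, in nonincreasing order, on consecutive intervals of length $1/N$.

**Lemma 2.** *If $\psi$ is either $\phi$ or the identity, then $\mathbb E[\psi(\hat u_C(Y_s))]\ge\int_0^1q_{C,s}\,\psi'$.*

*Proof.* The increments $\psi_i=\psi(i/N)-\psi((i-1)/N)$ are nonnegative and nonincreasing. So, for any ordering $R_1,\dots,R_N$ of the samples of $C$ and any set $Z$,
$$\psi(\hat u_C(Z))\ge\sum_i\psi_i\,\mathbb 1_{Z\cap R_i\ne\emptyset}.$$
For a random $Z$, order the samples by decreasing probability of meeting $Z$. This gives $\mathbb E[\psi(\hat u_C(Z))]\ge\sum_i\psi_i\,p_i(Z)$, where $p_i(Z)$ is the $i$th largest of these probabilities.

The set $X$ meets $R$ with probability $1-(1-s\bar{\mathbf x}(R)/B)^B\ge1-e^{-s\bar{\mathbf x}(R)}$. Thus $p_i(X)$ is at least the value of $1-e^{-sy_C}$ on the $i$th interval. The same bound holds for $p_i(X\cup S^*)$, which moreover equals $1$ for $i\le N\theta_C$. Average the resulting bounds for $X$ and $X\cup S^*$ with weights $1-w_s$ and $w_s$, and apply (1). □

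**Lemma 3.** *In a run for which $\mathbb E[\mathbf p(Y_s)]\in\mathcal K$, the point $\bar{\mathbf p}_T$ is within distance $h$ of $\mathcal K$ with probability at least $1-h$.*

*Proof.* The set $\mathcal K$ is convex and upward closed in the unit cube. The coordinatewise maximum of $\mathbf k_t$ and $\bar{\mathbf p}_{t-1}$ therefore lies in $\mathcal K$, and it is at least as close to $\bar{\mathbf p}_{t-1}$ as $\mathbf k_t$ is. Hence $\boldsymbol\mu_t\ge0$, and the greedy objective is monotone and submodular. Conditionally on the past,
$$\mathbb E\langle\boldsymbol\mu_t,\mathbf p(S_t)\rangle\ge\langle\boldsymbol\mu_t,\mathbb E[\mathbf p(Y_s)]\rangle\ge\langle\boldsymbol\mu_t,\mathbf k_t\rangle,$$
by Lemma 1 and the optimality condition for a projection. Let $D_t$ be the distance from $\bar{\mathbf p}_t$ to $\mathcal K$. Since $t(\bar{\mathbf p}_t-\mathbf k_t)=-(t-1)\boldsymbol\mu_t+\mathbf p(S_t)-\mathbf k_t$, we have
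$$t^2D_t^2\le(t-1)^2D_{t-1}^2-2(t-1)\langle\boldsymbol\mu_t,\mathbf p(S_t)-\mathbf k_t\rangle+r+1.$$
Taking expectations and summing gives $\mathbb E[D_T^2]\le(r+1)/T=h^3$. Markov's inequality completes the proof. □

*Proof of Theorem 2(i).* Decreasing $a$ preserves admissibility, and $A^*,P^*\ge1$. It therefore suffices to prove the statement about FIM-SPLIT.

Line 2 is a linear program. Line 6 is a convex quadratic program, which is feasible because $\mathcal K$ contains the all-ones vector. Both have polynomial size and can be solved in polynomial time (Kozlov et al., 1980). All loops have polynomial length.

By Hoeffding's inequality and a union bound, with probability at least $1-h$ we have $|\hat u_C(S)-u_C(S)|\le h$ for all $C$ and all $S\subseteq V$. Condition on such samples. Replacing $(u_C,\phi)$ by $(\hat u_C,\hat\phi)$ then lowers either value of any lottery by at most $2n\delta$, and raises it by at most $n\delta$.

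Let $\mathbf x$ be the marginals of an ex-ante optimal lottery, increased if necessary to sum to $B$. This lottery meets each $R$ with probability at most $\min\{1,\mathbf x(R)\}$. Hence $L\ge A^*-2n\delta$.

The population of group profiles has $\bar{\mathsf A}\ge L$ and $\bar{\mathsf P}\ge P^*-n\delta$. Take a share satisfying (2) and round it to a grid point $s$. This changes every $q_{C,s}$ by at most $h$, so
$$\mathsf A(s)\ge aL-n\delta,\qquad \mathsf P(s)\ge bP^*-2n\delta.$$
By Lemma 2, the vector $\mathbf p^\circ=\mathbb E[\mathbf p(Y_s)]$ satisfies
$$\hat A(\mathbf p^\circ)\ge aL-2n\delta,\qquad n\,\mathbf p^\circ[0]\ge bP^*-3n\delta.$$

Round $\mathbf p^\circ[0]$ down to a grid point $\beta$. Lemma 3 applies to the run $(s,\beta)$. With probability at least $1-h$, this run qualifies in line 10 and has $n\,\bar{\mathbf p}_T[0]\ge bP^*-5n\delta$. In that case the uniform lottery on the selected run has true values at least $aA^*-6n\delta$ and $bP^*-6n\delta$.

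The total failure probability is at most $2h\le2\delta$. The output distribution is a mixture of the selected lotteries. Since $A$ is concave, $P$ is linear, and both take values in $[0,n]$, failures cost at most another $2n\delta$. The total loss is at most $8n\delta=\varepsilon$. □

### B.2 Proof of Theorem 2(ii)

We use the following form of Feige's theorem (Ezra et al., 2024, Proposition 3.2). For every fixed $0<\delta<1/e$, given an integer $k$ and a family $\mathcal F$ of subsets of a finite set $U$, it is NP-hard to distinguish between two cases:

- **Yes:** some $k$ sets cover $U$.
- **No:** for every $i\le k$, any $i$ sets cover at most a fraction $1-e^{-i/k}+\delta$ of $U$.

**Discretization.** Take a population that violates (2) for all $s$, and scale its weights to sum to one. The function $\min\{\mathsf A(s)-a\bar{\mathsf A},\ \mathsf P(s)-b\bar{\mathsf P}\}$ is continuous and negative on $[0,1]$, so it is bounded away from zero.

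Replacing $(o,y)$ by $(\tilde o,\tilde y)$ changes $q_s$ by at most $|o-\tilde o|+|y-\tilde y|$, for all $s$. Since $\phi'$ is integrable, dominated convergence lets us approximate the profiles by step functions while keeping the violation. We may thus assume that, for some integers $M$ and $m$, all $\theta_j$ are multiples of $1/M$, and all $y_j$ are constant on the cells $[(\ell-1)/M,\ell/M)$ with values that are multiples of $1/m$. The profiles of a simple population need no change.

We may also make the weights rational and repeat profiles, so that there are $J$ profiles of weight $1/J$. For some constant $\gamma>0$ we then have
$$\min\{\mathsf A(s)-a\bar{\mathsf A},\ \mathsf P(s)-b\bar{\mathsf P}\}\le-3\gamma\qquad\text{for all }s\in[0,1].\tag{4}$$
Write $o_{j\ell}$ and $y_{j\ell}$ for the values on cell $\ell$. Fix a rational $\delta\in(0,1/3)$ with $4\phi(\delta)\le\gamma$.

**The instance.** Set $B=k$ and $W=\lceil(k+(m+1)|\mathcal F|)/\delta\rceil$. For each $(j,e_1,e_2,t)\in[J]\times U\times U\times\mathbb Z_m$, create a group consisting of $M$ layers of $W$ nodes. Let $n_0$ be the total number of these nodes. One further group consists of the following sources.

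- For each $F\in\mathcal F$ there is a *type I* source. It points to all of layer $\ell$ of group $(j,e_1,e_2,t)$ whenever $e_1\in F$ and $o_{j\ell}=1$.
- For each $(F,i)\in\mathcal F\times\mathbb Z_m$ there is a *type II* source. It points to all of that layer whenever $e_2\in F$ and $((t-i)\bmod m)<m\,y_{j\ell}$.

All edges have probability one, and the instance has polynomial size. The source group contributes at most $\delta n_0$ to either objective. Seeds that are not sources add at most $\delta$ to any utility.

**Yes instances.** Seeding the type I sources of a cover gives $P^*\ge n_0\bar{\mathsf P}$. Next, draw $i\in\mathbb Z_m$ uniformly and seed $(F,i)$ for every $F$ in the cover. Layer $\ell$ of each group with profile $j$ is then reached with probability $y_{j\ell}$. Hence $A^*\ge n_0\bar{\mathsf A}$.

If the population is simple, put mass $1/m$ on every $(F,i)$ with $F$ in the cover. The total mass is $k$, and independent seeding reaches each layer with $y_{j\ell}=1/m$ with probability at least $1/m$. In this case $\Phi^*\ge n_0\bar{\mathsf A}$ as well.

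**No instances.** Let $\pi$ be any lottery. Let $k_1$ and $k_2$ be its random numbers of type I and type II seeds, and put $s=\mathbb E[k_2]/k$. Then $\mathbb E[k_1]/k\le1-s$.

Fix $j$ and $\ell$. Let $k_2(t)$ count the seeds $(F,i)$ with $((t-i)\bmod m)<m\,y_{j\ell}$. Its average over $t$ is $y_{j\ell}k_2$. Given the seed set and $t$, choose $e_1$ and $e_2$ independently and uniformly. Applying the No condition to each of them, the probability that no seeded source points to layer $\ell$ is at least
$$\exp\Big(-\frac{o_{j\ell}k_1+k_2(t)}k\Big)-2\delta.$$
Average over $t$ and $\pi$, and use convexity of the exponential. In a uniformly random group with profile $j$, the sources reach layer $\ell$ with probability at most $2\delta$ plus the value of $q_{j,s}$ on cell $\ell$.

Concavity of $\phi$, applied across the groups with the same profile, now gives
$$A(\pi)/n_0\le\mathsf A(s)+\phi(3\delta)+\delta\le\mathsf A(s)+\gamma.$$
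Because $o_j$ and $y_j$ are nonincreasing, the layers reached by the sources form an initial segment of every group. The value of $\phi$ at the length of this segment is the sum of $\phi(\ell/M)-\phi((\ell-1)/M)$ over the reached layers. Linearity of expectation gives
$$P(\pi)/n_0\le\mathsf P(s)+2\delta+\phi(\delta)+\delta\le\mathsf P(s)+\gamma.$$

**Distinguishing the cases.** Suppose that an algorithm attains $(a,b)$ with error $\gamma$, or weakly attains it when the population is simple. For its output distribution $\pi$, consider
$$\min\{A(\pi)/n_0-a\bar{\mathsf A},\ P(\pi)/n_0-b\bar{\mathsf P}\}.$$
This quantity is at least $-\gamma$ on Yes instances. By (4), it is at most $-2\gamma$ on No instances. Utilities in this network can be computed exactly, so polynomially many independent runs estimate the quantity within $\gamma/3$ with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

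### B.3 Proof of Theorem 3

**Part (i).** Let $(a,b)\in\mathcal R_\alpha$ and $\tau=a^{1/\alpha}\le\eta$. By Theorem 2, it suffices to verify (2) for an arbitrary population. If $\bar{\mathsf A}\le\bar{\mathsf P}$, then $s=0$ works, because
$$\mathsf A(0)=\sum_j\omega_j\phi(\eta\theta_j)\ge\eta^\alpha\bar{\mathsf P}\ge a\bar{\mathsf A},\qquad \mathsf P(0)=\eta\bar{\mathsf P}\ge b\bar{\mathsf P}.$$

Suppose now that $\bar{\mathsf A}>\bar{\mathsf P}$. Draw $j$ with probability $\omega_j\phi(v_j)/\bar{\mathsf A}$, then draw $z$ with density $y_j/v_j$, and let $\xi=y_j(z)\in(0,1]$. Define
$$H(s)=\mathbb E\Big[\Big(\frac{1-e^{-s\xi}}{\xi}\Big)^{\alpha}\Big],\qquad G(s)=\mathbb E[1-e^{-s\xi}].$$

We first bound the ex-ante value. For $v_j>0$,
$$\int q_{j,s}\ge\int(1-e^{-sy_j})=v_j\,\mathbb E\Big[\frac{1-e^{-s\xi}}\xi\,\Big|\,j\Big],$$
and the conditional expectation lies in $[0,1]$. The hypothesis on $\phi$ and the concavity of $t\mapsto t^\alpha$ give
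$$\mathsf A(s)\ge H(s)\,\bar{\mathsf A}.\tag{5}$$

We next bound the ex-post value. For $v_j>0$ and every $t\in[0,1]$,
$$\int_0^t\phi'=\phi(t)\ge\frac{\phi(v_j)}{v_j}\min\{t,v_j\}\ge\frac{\phi(v_j)}{v_j}\int_0^ty_j.$$
The function $1-e^{-sy_j}$ is nonnegative and nonincreasing, so its superlevel sets are initial intervals. Integrating the last inequality over these sets yields
$$\int(1-e^{-sy_j})\,\phi'\ge\phi(v_j)\,\mathbb E[1-e^{-s\xi}\mid j].$$
Using (1), $\bar{\mathsf A}>\bar{\mathsf P}$ and $1-G\le e^{-G}$, we obtain
$$\mathsf P(s)\ge e^{s-1}G(s)\bar{\mathsf A}+(1-e^{s-1})\bar{\mathsf P}\ge\big(1-e^{s-G(s)-1}\big)\bar{\mathsf P}.\tag{6}$$

It remains to choose $s$. The function $H$ is continuous, with $H(0)=0$ and $H(1)\ge\eta^\alpha$. So some $s$ has $H(s)=\tau^\alpha=a$. For $0<x\le1$,
$$\frac{1-e^{-x}}x=\int_0^1e^{-xt}\,dt\ge e^{-x/2}\ge\exp\big(-(1-e^{-x})\big).$$
Apply this with $x=s\xi$ and use Jensen's inequality. This gives $H(s)\ge(se^{-G(s)})^\alpha$, which is also trivially true for $s=0$. Therefore
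$$\tau\ge se^{-G(s)}\ge s-G(s).$$
Now (5) and (6) give $\mathsf A(s)\ge a\bar{\mathsf A}$ and $\mathsf P(s)\ge(1-e^{\tau-1})\bar{\mathsf P}\ge b\bar{\mathsf P}$.

**Parts (ii) and (iii).** Both functions in (ii) satisfy the hypothesis of (i). For the logarithmic one, this follows from the concavity of $x\mapsto\log_2(1+x)$. Only the upper bounds remain.

Set $\alpha=1$ in case (iii). In all cases, $\phi(tu)/\phi(u)\to t^\alpha$ as $u\to0$. The convergence is uniform in $t\in[0,1]$, since the functions are monotone in $t$ and the limit is continuous.

Let $(a,b)$ be weakly attainable. By Theorem 2(ii), every simple population has a share satisfying (2). The single profile $(0,\mathbb 1_{[0,1/M)})$ gives $a\le\phi(\eta/M)/\phi(1/M)$. Letting $M\to\infty$ shows that $a\le\eta^\alpha$.

Next fix $\lambda>0$. Take the profile $(1/M,\,0)$ with weight $1/\phi(1/M)$, and the profile $(0,\,\frac1M\mathbb 1_{[0,1)})$ with weight $\lambda/\phi(1/M)$. This population is simple. It has $\bar{\mathsf P}=1$, $\bar{\mathsf A}=\lambda$, and
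$$\mathsf A(s)\le\frac{\phi(w_s/M)+\lambda\phi(s/M)}{\phi(1/M)},\qquad \mathsf P(s)\le w_s+\frac{\lambda s}{M\phi(1/M)}.$$
Let $M\to\infty$ along a subsequence on which shares satisfying (2) converge. We obtain $s\in[0,1]$ with
$$w_s^\alpha+\lambda s^\alpha\ge a\lambda\qquad\text{and}\qquad w_s+\lambda s/\kappa\ge b.\tag{7}$$
In particular, $s^\alpha\ge a-1/\lambda$.

In case (ii), $\kappa=\infty$, so $b\le w_s$. Letting $\lambda\to\infty$ gives $b\le1-\exp(a^{1/\alpha}-1)$. In case (iii), we get $b\le1-e^{a-1}+1/\lambda+\lambda/\kappa$, and we take $\lambda=\sqrt\kappa$. □

**The upper bounds in Table 1.** For $1-e^{-10u}$, apply (7) with $\alpha=1$, $a=\eta$, $\lambda=2$ and $\kappa>10$. The first inequality forces $s>0.405$. Since $w_s+s/5$ is decreasing, the second gives $b<0.53$. For any $\phi$, the single profile $(1,0)$ gives $b\le\eta$.

### B.4 Proof of Theorem 4

Suppose first that $e<\kappa<\infty$. Consider (7) with $\alpha=1$, $a=b=\eta$ and $1<\lambda<\kappa/e$. The function $w_s+\lambda s/\kappa$ equals $\eta$ at $s=0$ and is strictly decreasing. The second inequality therefore forces $s=0$. The first then reads $\eta\ge\eta\lambda$, which is false. So $(\eta,\eta)$ is not weakly attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

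Suppose now that $\phi'(0)\le\sqrt e\,\phi'(1)$, so that all slopes of $\phi$ lie in $[c,\sqrt e\,c]$ with $c=\phi'(1)$. For each profile, concavity of $q_s$ in $y$ gives
$$q_s\ge\eta\,oy+w_s\,o(1-y)+(1-e^{-s})(1-o)y.$$
Since $\eta-w_s=e^{s-1}(1-e^{-s})$ and $\eta-(1-e^{-s})=e^{-s}w_s$, it follows that
$$q_s-\eta o\ge(1-e^{-s})\big[(1-o)y-e^{s-1}o(1-y)\big],$$
$$q_s-\eta y\ge w_s\big[o(1-y)-e^{-s}(1-o)y\big].$$

Given a population, let $I_1=\sum_j\omega_j\int o_j(1-y_j)$ and $I_2=\sum_j\omega_j\int(1-o_j)y_j$. Integrating the first inequality against $\phi'$ and summing over profiles gives
$$\mathsf P(s)-\eta\bar{\mathsf P}\ge c\,(1-e^{-s})\big(I_2-e^{s-1/2}I_1\big).$$
Also, $\phi(\int q_s)-\eta\phi(v)\ge\phi(\int q_s)-\phi(\eta v)$. The last difference equals $\int(q_s-\eta y)$ times a slope in $[c,\sqrt e\,c]$. The second inequality thus gives
$$\mathsf A(s)-\eta\bar{\mathsf A}\ge c\,w_s\big(I_1-e^{1/2-s}I_2\big).$$

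If $I_1\ge\sqrt e\,I_2$, take $s=0$. If $I_2\ge\sqrt e\,I_1$, take $s=1$. Otherwise take $s=\frac12+\ln(I_2/I_1)\in(0,1)$. In each case both right-hand sides are nonnegative. Hence $(\eta,\eta)$ is admissible, and it is attainable by Theorem 2(i). □
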